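# Limits to Decorrelation in Random-Matrix Theories: The Unitary Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds for autocorrelation functions of the Gaussian Unitary Ensemble, at the centre of the spectrum and in the limit of infinite dimension. Consider a nonconstant function of the levels in a bounded window, growing at most polynomially in their number. Its autocorrelation function has leading order exactly $r^{-2\nu}$ in the energy difference $r$ and $b^{-4\nu}$ in the field difference $b$, with the same positive integer $\nu$. Every $\nu$ occurs. If tails of size $e^{-\gamma(L)}$ at distance $L$ are admitted, with $\gamma$ regular, decay faster than all powers becomes possible precisely when $\int^\infty\gamma(L)L^{-2}dL<\infty$. For nonconstant real-analytic functions of the scattering matrix at finitely many real energies, we prove a power-law lower bound in the field.

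---

A running average over one spectrum reproduces the ensemble average because values of an observable at distant energies, or at distant magnetic fields, are nearly uncorrelated. The residual correlation depends on the observable, and its leading terms can be cancelled by forming suitable combinations. One may ask how far this process can be carried. Is there a local observable whose correlations decay exponentially, or vanish beyond some distance?

Continuing the work of Pandey [1], Pluhař and Weidenmüller [2] found that autocorrelation functions of the Gaussian Unitary Ensemble (GUE) decay at least as the inverse square of the energy or field difference. For the levels, mixing and quantitative upper bounds are available in considerable generality [3–6]. Sharp asymptotics are known for particular quantities, such as the level density [7], $S$-matrix elements [8] and the conductance [9]. The lower bound in Ref. [4] concerns the most strongly correlated pair of events, for a different class of kernels. We know of no lower bound that applies to each observable individually. In this Letter we prove such bounds for two large classes: functions of the levels in or near a bounded window, and analytic functions of the scattering matrix.

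For the first class we expand in particle–hole excitations of a Fermi sea, a standard device [7,10]. The harmonics that appear are those predicted by Haldane [11]. We show that the leading terms cannot cancel, and that the expansion cannot vanish to all orders. The latter step borrows the analyticity idea of the Reeh–Schlieder theorem [12]. For the second class we use Gaussian integration by parts in the manner of Malliavin [13].

We normalize the GUE of dimension $N$ by $\overline{|H_{\mu\nu}|^2}=1/N$, where the overbar denotes the ensemble average. The mean level spacing at the centre is $d=\pi/N$. As in Ref. [2], two values of the field are modelled by

$$H^\pm=(1+b^2/N)^{-1/2}\big(H^{(I)}\pm bN^{-1/2}H^{(II)}\big),\tag{1}$$

with independent GUE matrices $H^{(I)},H^{(II)}$. We have included a prefactor so that both $H^\pm$ belong to the same ensemble for every $b$.

Write $e_p(x)=e^{2\pi ipx}$ and $K(x,y)=\int_{-1/2}^{1/2}e_p(x-y)\,dp$. For $N\to\infty$, the levels of $H^\pm$ in units of $d$ converge to a pair $X,X'$ of sine processes. Jointly they form the determinantal process on two copies of $\mathbb R$ with kernel [14]

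$$\begin{pmatrix}K(x,y)&\int e_h(x-y)\,\alpha(dh)\\-\int e_p(x-y)\,\beta(dp)&K(x,y)\end{pmatrix},\tag{2}$$

where $t=8b^2>0$ and

$$\alpha(dh)=1_{|h|<1/2}\,e^{t(h^2-1/4)}dh,\qquad \beta(dp)=1_{|p|>1/2}\,e^{-t(p^2-1/4)}dp.\tag{3}$$

For a real function $F$ of the levels we put

$$C_{\mathcal E}(r)=\operatorname{Cov}\big(F(X),F(X-r)\big),\qquad C_{\mathcal B}(b)=\operatorname{Cov}\big(F(X),F(X')\big).$$

In the notation of Ref. [2], $r=2\varepsilon/d$ and $b=b_0$.

A *regular weight* is an increasing function $\gamma:[1,\infty)\to[0,\infty)$ such that $\gamma(e^s)$ is convex in $s$ and $\gamma(L)/\log L\to\infty$. Let $\mathcal N_L$ be the number of levels in $[-L,L]$. We call $F$ *$\gamma$-local* if

$$F=\sum_{L=1}^\infty F_L,\qquad |F_L|\le \mathrm{const}\times e^{-\gamma(L)}(1+\mathcal N_L)^\kappa,\tag{4}$$

where $\kappa\ge0$ is an integer and $F_L$ is a real Borel function of the levels in $[-L,L]$. The series converges in $L^2$, with a remainder smaller than every inverse power of the cutoff.

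We call $F$ *local* if the sum is finite. It is then $\gamma$-local for every $\gamma$. Examples are all bounded functions of a window, and all sums of a bounded function over the $k$-tuples of levels in a window.

**Theorem 1.** *Let $F$ be $\gamma$-local for a regular weight $\gamma$. There is an index $\nu\in\{1,2,\dots,\infty\}$ with the following property. If $\nu<\infty$, then as $r,b\to\infty$,*

$$C_{\mathcal E}(r)=\frac{(-1)^\nu}{r^{2\nu}}\sum_{0\le m\le\sqrt\nu}(-1)^ma_m\cos(2\pi mr)+O(r^{-2\nu-1}),\tag{5}$$

$$C_{\mathcal B}(b)=A\,b^{-4\nu}+O(b^{-4\nu-2}),\tag{6}$$

*where $A>0$ and the $a_m\ge0$ are not all zero. If $\nu=\infty$, both functions decay faster than every power.*

**Theorem 2.** *Let $\gamma$ be a regular weight.*

*(a) If $\int_1^\infty\gamma(L)L^{-2}dL=\infty$, every $\gamma$-local $F$ that is not almost surely constant has $\nu<\infty$. In particular, this holds for local $F$.*

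*(b) If the integral converges, there is a nonconstant $\gamma$-local $F$ with $\nu=\infty$ and $C_{\mathcal B}(b)=O(e^{-b^2})$.*

*(c) Every finite $\nu$ is attained by a local observable, in any prescribed window.*

For the scattering problem, fix the number $M$ of channels and a positive definite $M\times M$ matrix $\Gamma$. Let $W$ be an $N\times M$ matrix with $W^\dagger W=\Gamma$, and put

$$Z(E)=W^\dagger(H-E)^{-1}W,\qquad S(E)=\big(1+iZ(E)\big)\big(1-iZ(E)\big)^{-1}.\tag{7}$$

**Theorem 3.** *Let $\omega_1,\dots,\omega_k$ be distinct real numbers, and let $\Phi:U(M)^k\to\mathbb R$ be real-analytic and nonconstant. Let $C^{(N)}_{\mathcal B}(b)$ be the covariance of the values of $\Phi(S(\omega_1d),\dots,S(\omega_kd))$ at $H^+$ and $H^-$. Then there is a finite $n$ such that*

$$\liminf_{N\to\infty}C^{(N)}_{\mathcal B}(b)\ge b^{-n}\qquad\text{for all sufficiently large }b.\tag{8}$$

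This covers every real polynomial in $S$-matrix elements and their conjugates that is nonconstant on $U(M)^k$, with ideal or nonideal coupling.

The scope of these results is as follows. (i) Energies lie at the centre of the spectrum, and each observable refers to one value of the field. (ii) Theorems 1 and 2 concern the levels only, and do not cover power-law tails. (iii) Theorem 3 does not identify the exponent and makes no statement about the decay in energy.

We begin the proofs with an exact expansion. Let $G$ be a real function of the levels in $I=[-L,L]$, $L\ge1$, with $|G|\le(1+\mathcal N_L)^\kappa$. By inclusion–exclusion, $G(X)=\sum_{Y\subset X\cap I}g(Y)$, where $|g(Y)|\le2^{|Y|}(1+|Y|)^\kappa$. For a continuous kernel $Q$ on $I^2$ we define

$$\langle G\rangle_Q=\sum_{j\ge0}\frac1{j!}\int_{I^j}g(x)\det Q_x\,dx,\qquad Q_x=[Q(x_a,x_{a'})]_{a,a'=1}^j.\tag{9}$$

The series converges by Hadamard's inequality. If $Q$ is Hermitean and $0\le Q\le1$ on $L^2(I)$, it is the mean of $G$ in the determinantal process with kernel $Q$. The number of points of that process is a sum of independent Bernoulli variables with total mean $\operatorname{tr}Q$ [3,15].

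For $p,h\in\mathbb C^n$ we define the *form factors*

$$f_n^G(p,h)=\sum_{j\ge0}\frac1{j!}\int_{I^j}g(x)\,\mathcal M_n(x;p,h)\,dx,\qquad 
\mathcal M_n=(-1)^n\det\begin{pmatrix}K_x&[e_{h_l}(x_a)]\\ [e_{-p_i}(x_{a'})]&0\end{pmatrix}.\tag{10}$$

Hadamard's inequality gives $|\mathcal M_n|\le c^{j+n}(j!\,n!)^{1/2}$ when the imaginary parts of $p,h$ are bounded. Hence $f_n^G$ is entire. It is linear in $G$, does not change when $I$ is enlarged, and is antisymmetric in the $p_i$ and in the $h_i$. For real arguments, $f_n^G(h,p)$ is the complex conjugate of $f_n^G(p,h)$.

For distinct points $x_a$ the matrix $K_x$ is positive definite. Put $U_x(p,h)=\sum_{a,a'}e_{-p}(x_a)(K_x^{-1})_{aa'}e_h(x_{a'})$, so that $\mathcal M_n=\det K_x\,\det[U_x(p_i,h_l)]$. Take points $x$ in the first copy of $\mathbb R$ and points $y$ in the second. By Schur's formula, the corresponding determinant of the kernel (2) is $\det K_x\det K_y\det(1+U_x\alpha U_y\beta)$. The Fredholm expansion and the Cauchy–Binet formula turn this into the finite sum

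$$\sum_{n\ge0}\frac1{n!^2}\int\mathcal M_n(x;p,h)\,\mathcal M_n(y;h,p)\,\beta^{n}(dp)\,\alpha^{n}(dh).$$

We integrate against $g(x)g(y)$ and sum as in Eq. (9). The bound on $\mathcal M_n$ gives absolute convergence for any finite complex measures $\alpha,\beta$ on $\mathbb R$. The term $n=0$ is $\overline G^{\,2}$, and the autocorrelation function of $G$ is therefore

$$C^G=\sum_{n\ge1}\frac1{n!^2}\int|f_n^G(p,h)|^2\,\beta^{n}(dp)\,\alpha^{n}(dh).\tag{11}$$

With the measures (3), this is $C_{\mathcal B}$. For $r>2L$ the windows $I$ and $I+r$ are disjoint, and their joint kernel again has the form (2), now with

$$\alpha(dh)=1_{|h|<1/2}\,e^{-2\pi ihr}dh,\qquad\beta(dp)=-1_{|p|<1/2}\,e^{2\pi ipr}dp.\tag{12}$$

With these measures, Eq. (11) gives $C_{\mathcal E}$.

To admit tails, we need a bound that is polynomial in $L$ for real arguments. We claim that for $n\ge1$,

$$|f_n^G(p,h)|\le c^nL^{n+\kappa}\exp\Big(2\pi L\sum_i\big(|\operatorname{Im}p_i|+|\operatorname{Im}h_i|\big)\Big),\tag{13}$$

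where $c$ depends only on $\kappa$.

The determinant in Eq. (10) is multilinear and alternating in each family of bordering functions. It vanishes if either family is linearly dependent. Otherwise, the Gram–Schmidt procedure in $L^2(I)$ replaces the two families by orthonormal families $u_i$ and $v_i^*$. This costs a factor no larger than the product of the $2n$ norms $\|e_p\|\le(2L)^{1/2}e^{2\pi L|\operatorname{Im}p|}$. What remains is the coefficient of $s_1\cdots s_n$ in $\langle G\rangle_Q$ for $Q=K+\sum_is_i|u_i\rangle\langle v_i|$. By Cauchy's estimate, it suffices to show that $|\langle G\rangle_Q|\le c^nL^\kappa$ whenever all $|s_i|\le1$.

Let $P$ project onto the span of the $u_i$ and $v_i$, and let $P'=1-P$. For an operator $B$ on the range of $P$, consider

$$Q(\tau,B)=B+\tau(PKP'+P'KP)+P'KP'.$$

The part depending on $(\tau,B)$ has rank at most $4n$. Hence $\langle G\rangle_{Q(\tau,B)}$ is a polynomial of degree at most $4n$ in $(\tau,B)$. If $0\le\tau\le\frac14$ and $\frac14\le B\le\frac34$, then

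$$Q(\tau,B)=\tau K+(1-\tau)\Big(\frac{B-\tau PKP}{1-\tau}\oplus P'KP'\Big)$$

lies between $0$ and $1$ and has trace at most $2L+2n$. On this set the polynomial is a mean value of $G$, and is bounded by $c(L+n)^\kappa$.

The value we need is at $\tau=1$ and $B=\frac12+B_1+iB_2$, with Hermitean $B_1,B_2$ of norm at most $2$. Restrict the polynomial to the points $(\tau,\frac12+z_1B_1+z_2B_2)$. We have bounded it on the fixed box $[0,\frac14]\times[-\frac18,\frac18]^2$. Bernstein's bound on the growth of a polynomial off an interval, applied in each of the three variables, extends the bound to $(\tau,z_1,z_2)=(1,1,i)$ at the cost of a factor $c^n$. This proves Eq. (13).

Now let $F$ be $\gamma$-local, and set $f_n=\sum_Lf_n^{F_L}$ on $\mathbb R^{2n}$. Eq. (13) and Bernstein's inequality for functions of exponential type show that $f_n$ is smooth. For every real unit vector $v$ and every $j\ge0$,

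$$\sup_{\mathbb R^{2n}}|\partial_v^jf_n|\le c_n^{\,j+1}\sum_{L\ge1}L^{j+n+\kappa}e^{-\gamma(L)}.\tag{14}$$

We call the points of $\{\pm\frac12\}^{2n}$ *corners*, and define

$$\nu=\min_{n\ge1}\ \min_{\text{corners}}\ \big(n+\text{order of vanishing of }f_n\text{ at the corner}\big).\tag{15}$$

Only finitely many $n$ matter at any given order. To see this, let $s$ denote $r$ or $t$, and let $G$ be the sum (4) cut off at $\ell=\lfloor s^{1/2}\rfloor$. Replacing $F$ by $G$ changes the autocorrelation function, and each fixed $f_n$ in the supremum norm, by less than every power of $1/s$. We apply Eq. (11) to $G$.

In the field case, $\alpha$ and $\beta$ have mass at most $4/t$. In the energy case, we write $|f_n^G|^2=f_n^G(p,h)f_n^G(h,p)$. We then deform each $p$-integration into two vertical rays going up from $\pm\frac12$, and each $h$-integration into two rays going down. Eq. (13) permits this once $r\ge4\ell$, and each ray contributes a factor $O(1/r)$.

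In both cases the $n$th term is at most $\ell^{2\kappa}(c\ell/s)^{2n}$, so the terms with $n>n_0$ add up to $O(s^{\kappa-n_0})$. Since $n_0$ is arbitrary, it remains to expand the individual integrals in Eq. (11), with $f_n$ in place of $f_n^G$.

Fix a corner, with signs $\sigma_1,\dots,\sigma_{2n}$, and introduce coordinates $u\in\mathbb R^{2n}$ by

$$p_i=\sigma_i(\tfrac12+u_i),\qquad h_i=\sigma_{n+i}(\tfrac12-u_{n+i}).$$

Suppose that $n_1$ of the $p_i$ and $n_2$ of the $h_i$ lie at $+\frac12$, and put $m=n_1-n_2$. Then $\prod_i\sigma_i=(-1)^m$. Antisymmetry among $l$ variables at the same endpoint forces vanishing to order at least $l(l-1)/2$ in those variables. The quantity minimized in Eq. (15) is therefore at least

$$\tfrac12\big[n_1^2+n_2^2+(n-n_1)^2+(n-n_2)^2\big]\ge m^2.\tag{16}$$

For $n\le\nu<\infty$, let $T(u)$ be the homogeneous Taylor term of $f_n$ of degree $\nu-n$ at this corner. All lower terms vanish, so

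$$|f_n|^2=|T(u)|^2+O\big(|u|^{2(\nu-n)+1}\big).$$

At least one pair of $n$ and a corner has $T\ne0$. By Eq. (16), every such pair has $m^2\le\nu$.

Consider first the energy. Repeated integration by parts in each variable expands the integral over $[-\frac12,\frac12]^{2n}$ into contributions from the corners. Each corner carries the phase $e^{2\pi imr}$. In the Taylor series of $|f_n|^2$, each power $u_i^j$, $j\ge0$, is replaced by $j!\,(i\sigma_i/2\pi r)^{j+1}$. For $n\le\nu$, the corner thus contributes

$$\frac{(-1)^{\nu+m}e^{2\pi imr}}{n!^2\,(2\pi r)^{2\nu}}\int_{\mathbb R_+^{2n}}|T(\sigma_1u_1,\dots,\sigma_{2n}u_{2n})|^2e^{-\sum u_i}\,du+O(r^{-2\nu-1}).\tag{17}$$

A term with $n>\nu$ is $O(r^{-2n})$. The integral in Eq. (17) is positive unless $T=0$. The sign in front depends only on $\nu$ and $m$, so different corners and different $n$ cannot cancel. Taking real parts and combining $\pm m$ gives Eq. (5).

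For the field, the weights (3) become $e^{-tu(1+u)}$ on $u>0$ and $e^{-tu(1-u)}$ on $0<u<\frac12$. After rescaling $u$ by $1/t$, the same corner contributes

$$\frac1{n!^2\,t^{2\nu}}\int_{\mathbb R_+^{2n}}|T(u)|^2e^{-\sum u_i}\,du+O(t^{-2\nu-1}).\tag{18}$$

A term with $n>\nu$ is $O(t^{-2n})$. This gives Eq. (6). If $\nu=\infty$, all Taylor coefficients at all corners vanish, and both expansions vanish to every order. Theorem 1 is proved.

We next show that $\nu=\infty$ forces $F$ to be constant when the integral in Theorem 2 diverges. We use the Denjoy–Carleman theorem in Ostrowski's form [16]. Let $\phi$ be smooth on $\mathbb R$ with $|\phi^{(j)}|\le M_j$, and let all derivatives, including $\phi$ itself, vanish at one point. Then $\phi=0$, provided that

$$\int^\infty\log\Big(\sup_j\frac{x^j}{M_j}\Big)\frac{dx}{x^2}=\infty.\tag{19}$$

Restrict $f_n$ to a line through a corner. With $a=n+\kappa+2$, Eq. (14) allows $M_j=c^{j+1}\sup_{L\ge1}L^{j+a}e^{-\gamma(L)}$. For large $x$, let $\lambda$ be the slope of a supporting line of $\gamma(e^s)$ at $s=\log x$. Choose $j=\lfloor\lambda\rfloor-a$, which is nonnegative for large $x$. For all $L\ge1$, convexity gives

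$$L^{j+a}e^{-\gamma(L)}\le L^\lambda e^{-\gamma(L)}\le x^\lambda e^{-\gamma(x)}\le x^{j+a+1}e^{-\gamma(x)}.$$

Hence $(cx)^j/M_j\ge c^{-1}x^{-a-1}e^{\gamma(x)}$, and condition (19) holds. If $\nu=\infty$, it follows that $f_n=0$ on all of $\mathbb R^{2n}$, for every $n\ge1$.

With the positive measures (3), the right side of Eq. (11) is a squared Hilbert norm of the sequence $(f_n^G)$. It is at most $\operatorname{Var}G$. The form factors of the partial sums in Eq. (4) therefore converge in this norm, and Eq. (11) holds for $F$ itself. Thus $C_{\mathcal B}(b)=0$ for every $b>0$.

On the other hand, $C_{\mathcal B}(b)\to\operatorname{Var}F$ as $b\to0$. Indeed, a linear statistic $\sum_{x\in X}\varphi(x)$ with $\varphi\in C_c^\infty$ has

$$f_1(p,h)=\hat\varphi(p-h),\qquad f_n=0\quad(n\ge2),\tag{20}$$

where $\hat\varphi(\xi)=\int\varphi\,e_{-\xi}\,dx$. For this statistic, Eq. (11) tends to $\int\min(|\xi|,1)|\hat\varphi(\xi)|^2d\xi$, which is its variance. Its values at $X$ and $X'$ therefore approach each other in mean square. The same then holds for bounded Lipschitz functions of finitely many such statistics, and by density for every square-integrable $F$. We conclude that $\operatorname{Var}F=0$, which proves Theorem 2(a).

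Linear statistics also supply the examples. Suppose that the integral in Theorem 2 converges. By the theorem of Paley, Wiener and Ingham [16], for every $\delta>0$ there is a nonzero function bounded by $e^{-\gamma(|x|+1)}$ whose Fourier transform is supported in $[-\delta,\delta]$. Take $\delta=\frac16$, multiply by $e^{i\pi x}$, and let $\varphi$ be the real part. Then $\hat\varphi\ne0$ is supported in $\frac13\le|\xi|\le\frac23$.

The statistic $F=\sum_{x\in X}\varphi(x)$ is $\gamma$-local and has positive variance. By Eq. (20), it has $\nu=\infty$. If $|p|>\frac12>|h|$ and $\xi=|p-h|\in[\frac13,\frac23]$, then $p^2-h^2\ge\xi(1-\xi)\ge\frac29$. Hence $C_{\mathcal B}\le e^{-16b^2/9}\operatorname{Var}F$, which proves part (b).

For part (c), take a smooth real $\varphi_0$ supported in the given window, with nonzero integral. Put

$$\varphi=\big[\partial_x(\partial_x^2+4\pi^2)\big]^{\nu-1}\varphi_0.$$

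Then $\hat\varphi$ vanishes to order exactly $\nu-1$ at $0$, and to at least that order at $\pm1$. By Eqs. (15) and (20), the index is $\nu$. Theorem 2 is proved.

For a local $F$, the index can be bounded from its mean value alone. The sine kernel of density $\rho>1$ is obtained from $K$ by adding the momenta $\frac12<|h|<\frac\rho2$. Expanding Eq. (9) gives

$$\overline F_\rho-\overline F_1=\sum_{n\ge1}\frac1{n!}\int_{1/2<|h_i|<\rho/2}f_n(h,h)\,dh=O\big((\rho-1)^\nu\big).$$

So $\nu=1$ whenever the mean depends on the level density to first order, as it does for the indicator of an empty interval.

The restriction to levels is needed in Theorem 2(a). Let $\psi_i$ be the normalized eigenvectors, and consider $\sum_i\varphi(x_i)(N|\psi_i(1)|^2-1)$ with $\varphi\in C_c^\infty$. In the limit, the weights are independent of each other and of the levels, with mean zero and variance one. Hence $C_{\mathcal E}(r)=\int\varphi(x)\varphi(x-r)\,dx$, which vanishes for large $r$.

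It remains to prove Theorem 3. The $S$-matrix involves the eigenvectors and arbitrarily distant levels, and a different argument is needed. We show that a rapidly decorrelating observable is almost orthogonal to a family of polynomials of low degree in $H$. Its derivatives inherit this property, and that leads to a contradiction.

First we simplify the coupling. For a positive definite matrix $a$, the substitution $Z\mapsto aZa$ acts on $S$ by

$$S\mapsto\big[a^{-1}(1+S)-a(1-S)\big]\big[a^{-1}(1+S)+a(1-S)\big]^{-1}.$$

This is a real-analytic diffeomorphism of $U(M)$ that depends continuously on $a$. Changing $\Phi$, we may therefore take $\Gamma=1$. By unitary invariance, the covariance does not depend on the choice of the isometry $W$.

We replace $W$ by a matrix of independent complex Gaussian entries of variance $1/N$, independent of $H^\pm$. This matrix is an isometry times $a=(W^\dagger W)^{1/2}$, and $a\to1$ in probability. The covariance changes by $o(1)$ as $N\to\infty$, uniformly in $b$. From now on, averages include $W$.

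We regard $\Phi$ as a function of the Hermitean matrices $Z_j=Z(\omega_jd)$. A shift $Z\mapsto Z+v$ replaces $1+S$ by $(1+S)\big(1-\frac i2v(1+S)\big)^{-1}$. Since $U(M)^k$ is compact, $\Phi$ extends to a bounded holomorphic function on a tube of fixed width around the Hermitean $k$-tuples. In particular, all its derivatives with respect to the entries of the $Z_j$ are bounded.

Suppose that Eq. (8) fails for every $n$. Then there is a sequence of pairs $(b,N)$, with $b\to\infty$ and $N\ge b^4$, along which $C^{(N)}_{\mathcal B}(b)$ is smaller than every power of $1/b$. We call quantities with this property *negligible*. All limits below refer to this sequence. Let $D$ be an odd integer nearest to $N/b^2$, and put $R=N/D\sim b^2$.

Corresponding entries of $H^\pm$ have correlation coefficient $q=(N-b^2)/(N+b^2)$. Decompose $\Phi-\overline\Phi=\sum_{j\ge0}\Phi^{[j]}$ into its Hermite components of degree $j$ in $H$, with coefficients depending on $W$. Mehler's formula gives $C^{(N)}_{\mathcal B}=\sum_jq^j\|\Phi^{[j]}\|_2^2$. If $G(H,W)$ is a polynomial of degree at most $j$ in $H$, it follows that

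$$\big|\overline{(\Phi-\overline\Phi)\,G}\big|\le q^{-j/2}\,\big(C_{\mathcal B}^{(N)}\big)^{1/2}\,\|G\|_2.\tag{21}$$

The factor $q^{-j/2}$ stays bounded for $j=O(D)$.

Polynomials of such degree resolve energy intervals containing about $R$ levels. Let $u=DE/3$ and $J=T_D(E/3)/u$, where $T_D$ is the Chebyshev polynomial. Since $D$ is odd, $J$ is a polynomial in $E$. It satisfies $|J|\le\min(1,|u|^{-1})$ on $[-3,3]$, and $J^2\to(\sin u/u)^2$ at fixed $u$. A *test polynomial* is a product $\varphi=u^mJ^n$ with fixed integers $m\ge0$ and $n\ge m+2$. For test polynomials and their linear combinations we put

$$y(\varphi)=R^{-1}\operatorname{tr}\varphi(H),\qquad Y(\varphi)=D\,W^\dagger\varphi(H)W.$$

For each test polynomial and each finite $s$, the $L^s$ norms satisfy

$$\overline{y(\varphi)}=O(1),\qquad\big\|y(\varphi)-\overline{y(\varphi)}\big\|_s+\big\|Y(\varphi)-y(\varphi)1_M\big\|_s=O(R^{-1/2}).\tag{22}$$

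To verify this we use standard facts about the GUE [17]. Its levels are determinantal with a projection kernel $\Pi$. The mean level density is $O(N)$ everywhere, and is asymptotic to $N/\pi$ at energies tending to zero. For $x\ge3$ and large $N$, the probability that $\|H\|>x$ is at most $2e^{-cNx^2}$.

Outside $[-3,3]$ we have $|\varphi(E)|\le|E|^{nD}$. As $D/N\to0$, levels outside this interval contribute an amount exponentially small in $N$ to each moment. We may thus set $\varphi=0$ there. Every cumulant of $\operatorname{tr}\varphi(H)$ is then a fixed linear combination of traces $\operatorname{tr}(\varphi^{j_1}\Pi\cdots\varphi^{j_l}\Pi)$. Since $|\varphi|\le\min(1,u^{-2})$, each trace is bounded by $\operatorname{tr}(\Pi|\varphi|\Pi)=O(R)$. This gives the bounds on $y$. At fixed $H$, each entry of $Y-y1_M$ is a centred Gaussian quadratic form of variance $y(\varphi^2)/R$. All moment norms of such a form are comparable, which gives the remaining bound.

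Let $\mathcal A$ be the algebra of sequences $G$ that are polynomials of bounded degree in finitely many $y(\varphi)$ and entries of $Y(\varphi)$, with deterministic coefficients bounded by a power of $R$. Such a $G$ has degree $O(D)$ in $H$. By Eq. (22), $\|G\|_2$ is bounded by a power of $R$.

We call a sequence of random variables $\Psi$ *invisible* if $\overline{\Psi G}$ is negligible for every $G\in\mathcal A$. Sums of invisible variables, and their products with elements of $\mathcal A$, are invisible. By Eq. (21), $\Phi-\overline\Phi$ is invisible.

Let $\Psi$ be $\Phi-\overline\Phi$ or one of its partial derivatives, and suppose that $\Psi$ is invisible. We claim that all its first derivatives are invisible too.

Let $u_j=\pi\omega_j/(3R)$ be the value of $u$ at $E=\omega_jd$. For $0\le m<k$ and channels $c,c'$, define

$$\psi_m=u^mJ^{2k+2}\prod_{j=1}^k(u-u_j),\qquad\mathcal D_{mcc'}=\sum_\mu\big(\psi_m(H)W\big)_{\mu c}\,\frac{\partial}{\partial W_{\mu c'}},$$

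where the derivative is taken at fixed $W^\dagger$. The function $\psi_m$ is a combination of test polynomials with bounded coefficients. Products of test polynomials are test polynomials, so $\mathcal D_{mcc'}$ maps $\mathcal A$ into itself. Integration by parts in $W$, at fixed $H$, gives

$$\overline{(\mathcal D_{mcc'}\Psi)\,G}=\overline{\Psi\,\Big(R\big[Y(\psi_m)_{c'c}-\delta_{cc'}\,y(\psi_m)\big]G-\mathcal D_{mcc'}G\Big)}.\tag{23}$$

Hence $\mathcal D_{mcc'}\Psi$ is invisible.

The zeros of $\psi_m$ cancel the poles of the Green functions in Eq. (7). Write $\lambda_j(u)=\prod_{l\ne j}(u-u_l)=\sum_{n<k}\lambda_{jn}u^n$. The chain rule then gives

$$3\,\mathcal D_{mcc'}\Psi=\sum_{n<k}\sum_{a=1}^MY\big(u^{m+n}J^{2k+2}\big)_{ac}\,\Theta_{na},\qquad\Theta_{na}=\sum_{j=1}^k\lambda_{jn}\frac{\partial\Psi}{\partial(Z_j)_{ac'}}.\tag{24}$$

For fixed $c'$, the right side of the first equation is $\mathcal Y\Theta$, where $\mathcal Y$ is a $kM\times kM$ matrix with entries in $\mathcal A$. By dominated convergence, $\overline{\mathcal Y}$ tends to the positive definite matrix with entries

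$$\delta_{ac}\,\frac3\pi\int u^{m+n}\Big(\frac{\sin u}u\Big)^{2k+2}du.$$

Thus $\delta=1-\overline{\mathcal Y}^{\,-1}\mathcal Y$ has entries in $\mathcal A$. By Eq. (22), they are $O(R^{-1/2})$ in every moment norm. For any integer $l\ge1$,

$$\Theta=\sum_{i<l}\delta^i\,\overline{\mathcal Y}^{\,-1}(\mathcal Y\Theta)+\delta^l\Theta.$$

The sum is invisible. Since $\Theta$ is bounded, the last term contributes $O(R^{-l/2})\|G\|_2$ to $\overline{\Theta G}$. As $l$ is arbitrary, $\Theta$ is invisible. By Lagrange interpolation, the inverse of the matrix $(\lambda_{jn})$ has entries $u_j^n/\lambda_j(u_j)=O(R^{k-1})$. So every first derivative of $\Psi$ is invisible, as claimed. Induction and the choice $G=1$ now show that

$$\overline{\partial^{\,\mathbf n}\Phi(Z_1,\dots,Z_k)}\to0\qquad\text{for every multi-index }\mathbf n\ne0.\tag{25}$$

The laws of the $Z_j$ are tight. Indeed, let $x_i$ be the levels in units of $d$. At fixed $H$, the matrix $Z_j$ has mean $\pi^{-1}\sum_i(x_i-\omega_j)^{-1}1_M$, and each entry has variance $\pi^{-2}\sum_i(x_i-\omega_j)^{-2}$. The levels with $|x_i|\le2|\omega_j|+1$ make tight contributions to both sums, because their mean density is bounded. Over the remaining levels, $\sum(x_i-\omega_j)^{-2}$ and $\sum|(x_i-\omega_j)^{-1}-x_i^{-1}|$ have bounded means. The sum $\sum x_i^{-1}$ over these levels has mean zero by symmetry. By the determinantal property, its variance is at most $\overline{\sum x_i^{-2}}=O(1)$.

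Let $\mu$ be a limit law of $Z=(Z_1,\dots,Z_k)$ along a subsequence. The function $v\mapsto\int\Phi(Z+v)\,\mu(dZ)$ is real-analytic on the space of Hermitean $k$-tuples. By Eq. (25), it is constant. Subtracting this constant from $\Phi$, we obtain a nonzero bounded function $\Phi_0$ with

$$\int\Phi_0(Z+v)\,\mu(dZ)=0\qquad\text{for all }v.\tag{26}$$

The Fourier transform of $\mu$ has no zeros in some closed ball around the origin. By Wiener's lemma [18], every Schwartz function whose Fourier transform is supported in that ball is the convolution of $\mu$ with an integrable function. By Eq. (26), $\Phi_0$ integrates to zero against all such functions. If $\chi$ is smooth and compactly supported, $\chi(Z/\Lambda)$ differs in $L^1$ from one of them by less than every power of $1/\Lambda$ as $\Lambda\to\infty$. Therefore

$$\int\Phi_0(\Lambda Z)\,\chi(Z)\,dZ=O(\Lambda^{-l})\qquad\text{for every }l.\tag{27}$$

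But $Z_1^{-1},\dots,Z_k^{-1}$ are analytic coordinates on $U(M)^k$ near the point $(-1,\dots,-1)$. Since $U(M)^k$ is connected, $\Phi_0$ has a lowest nonzero homogeneous Taylor term in these coordinates, of some degree $l_0\ge0$. Choose $\chi\ge0$, not identically zero, supported in a small ball on which all $Z_j$ are invertible and this term has a fixed strict sign. The integral in Eq. (27) is then asymptotic to a nonzero multiple of $\Lambda^{-l_0}$. This contradiction proves Theorem 3.

The first step of this argument also recovers the known fact [2,8] that scattering observables can decay as slowly as $b^{-2}$. Take $k=M=\Gamma=1$ and $\Phi=\operatorname{Im}S$. The limit law of $S$ is uniform [19], so $\overline{d\Phi/dZ}\to\frac12$. With $G=1$, Eqs. (22) and (24) show that the left side of Eq. (23) tends to a positive constant. By Eqs. (21) and (22), the right side is $O\big((R\,C^{(N)}_{\mathcal B})^{1/2}\big)$. Hence $\liminf_NC^{(N)}_{\mathcal B}\ge c\,b^{-2}$ for large $b$. By Theorem 1, no $\gamma$-local function of the levels decays this slowly.

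In summary, the inverse-square bounds of Ref. [2] can be improved to arbitrarily high powers by choosing a local function of the levels, but no nonconstant choice beats all powers. The possible leading orders are exactly the pairs $r^{-2\nu}$, $b^{-4\nu}$ with $\nu=1,2,\dots$. For regular tails, convergence of $\int^\infty\gamma(L)L^{-2}dL$ marks the point at which faster decay becomes possible. Nonconstant analytic functions of the $S$-matrix at finitely many real energies obey a power-law lower bound in the field. Whether they obey one in energy is not settled here.
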